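# Bounding the effect of engagement with a mobile intervention when the γ-principle holds under every eligibility criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**: Subjects in a mobile health trial may benefit without answering any message, which makes the exclusion restriction implausible. Spieker, Greevy, Nelson, and Mayberry replace it with the γ-principle, under which the local average treatment effect keeps one sign and grows with engagement. The ratio γ of the effects at zero and full engagement then remains anywhere in $[0,1]$. We study how far this range shrinks under the stronger assumption that the principle holds for every eligibility criterion based on baseline covariates. We consider finitely many engagement levels, with conditional probabilities bounded away from zero, and bounded covariate-specific intention-to-treat effects. Sharpness is relative to these probabilities and effects.

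When the effects are nonnegative with positive mean, $\gamma=0$ is never excluded, whereas $\gamma=1$ is excluded unless the effects are constant or the engagement probabilities are affine in them. For binary engagement, the sharp bound is given by the cheapest cover of the population by overlapping subgroups. For any number of levels, we prove a lower bound on effect heterogeneity. If the effects are large enough relative to their variation, a construction matches this bound up to a factor that depends only on how strongly the covariates predict engagement, and that tends to one as prediction weakens. When the effects change sign, we obtain sharp bounds in closed form.

## 1. Introduction

Text message interventions record how often each subject responds, and investigators naturally want to know whether subjects who respond more also benefit more. Engagement is measured after randomization, so this is a question about principal strata [1]. The usual instrumental variable answer [2] requires that subjects who never respond receive no benefit, although they may well read the messages.

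Motivated by the REACH trial in Type 2 diabetes, Spieker et al. [3] assume instead that the effect $\Delta(a)$ at engagement level $a$ has constant sign and nondecreasing magnitude. They call this the *γ-principle*. For binary engagement with mean $\mu$ and a positive intention-to-treat (ITT) effect, it gives
$$0\le\Delta(0)\le\Delta_{\rm ITT}\le\Delta(1)\le\Delta_{\rm ITT}/\mu. \tag{1}$$
These bounds always allow a flat curve, for which $\gamma=\Delta(0)/\Delta(1)=1$.

The analysis in [3] is restricted to patients with baseline hemoglobin A1c of at least 8.5%. An investigator who accepts the γ-principle there would presumably accept it at another cutoff, or with an additional age restriction. Simpson's paradox [4] shows that this is a real commitment, since curves that increase in two groups can decrease when the groups are pooled. It is also an informative one. If one part of the population has both higher engagement and a larger ITT effect than the rest, the pooled curve cannot be flat for binary engagement unless it decreases within one of the two parts.

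We determine how much can be learned from all such comparisons together. In Section 2, we state our assumptions and reduce them to inequalities between pairs of covariate values. In Section 3, we derive the sharp bounds for binary engagement, prove our main result for many engagement levels (Theorem 3), and treat effects that change sign. Section 4 concerns estimation, Section 5 gives two examples, and Section 6 discusses limitations and earlier work.

## 2. Definitions, assumptions, and partial identifiability

### 2.1 Notation

Let $Z$ denote randomization and $L$ the baseline covariates. Write $A=A^{z=1}$ for potential engagement under the intervention and $D=Y^{z=1}-Y^{z=0}$ for the individual effect, coded so that benefit is positive. Engagement takes values $0=a_0<\dots<a_J=1$, as does a proportion of finitely many messages. Define
$$p_j(\ell)=\mathrm P(A=a_j\mid L=\ell),\qquad \tau(\ell)=\mathrm E[D\mid L=\ell],\qquad \delta_j(\ell)=\mathrm E[D\mid A=a_j,L=\ell].$$
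A randomized trial identifies $p_j$ and $\tau$, and $\sum_jp_j\delta_j=\tau$. Put $\bar p_j=\mathrm E p_j$ and $\pi_j=p_j/\bar p_j$, so that $\Delta(a_j)=\mathrm E[\pi_j\delta_j]$ and $\Delta_{\rm ITT}=\mathrm E\tau$. As in [3], heterogeneity is measured by $\xi=\Delta(1)-\Delta(0)$. Throughout, $\|\cdot\|$ is the essential supremum norm.

### 2.2 Eligibility criteria and local average treatment effects

A *criterion* is a bounded function $w(L)\ge0$ with $\mathrm Ew>0$, proportional to the probability of enrollment. Write $f_w=\mathrm E[wf]/\mathrm Ew$, and let $\mathrm{Cov}_w$ be the corresponding covariance. The effect curve among those enrolled is
$$\Delta_w(a_j)=(\pi_j\delta_j)_w/(\pi_j)_w .$$
Its average with weights $(p_j)_w$ is $\tau_w$. If $L$ is atomless, Lyapunov's convexity theorem shows that indicator criteria already produce all these curves.

A finite family of criteria is a *cover* if $\sum_sw_s\ge1$, and a *stratification* if $\sum_sw_s=1$. We identify a stratification with a label $S$ drawn with probabilities $w_s(L)$. Then $f_S=\mathrm E[f\mid S]$, and $\Delta_S$ denotes the curve in stratum $S$.

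### 2.3 Assumptions

1. Randomization: consistency holds, there is no interference, $A^{z=0}=0$, outcomes are integrable, and $Z$ is nondegenerate and independent of $(L,A,Y^{z=0},Y^{z=1})$.
2. Overlap: each $p_j$ is bounded away from zero.
3. Boundedness: $\|\tau\|<\infty$.
4. The hereditary γ-principle: for every criterion $w$, the curve $\Delta_w$ is either nonnegative and nondecreasing, or nonpositive and nonincreasing.
5. No qualitative interaction: $\tau\ge0$ and $\Delta_{\rm ITT}>0$.

The original γ-principle is the case $w=1$ of Assumption 4. Under Assumption 5, which we drop in Section 3.3, every $\Delta_w$ must be nonnegative and nondecreasing.

Assumption 4 allows unmeasured confounding, a direct effect of assignment, and effect modification. For instance, let $U$ be a scalar latent trait such as motivation, with $(A,D)$ independent of $L$ given $U$. Suppose the law of $A$ given $U$ has a monotone likelihood ratio, and $\mathrm E[D\mid A,U]$ is nonnegative and nondecreasing in both arguments. A criterion changes only the law of $U$. Thus $U$ remains stochastically increasing in $A$, and Assumption 4 holds however $L$ is related to $U$.

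Call integrable functions $(\delta_j)$ *admissible* if $\sum_jp_j\delta_j=\tau$ and their curves satisfy Assumption 4. Any such family is realized by setting $D=\delta_j(L)$ when $A=a_j$. *Sharp* bounds are extremes over admissible families. We write $\xi_{\min}$ and $\gamma_{\max}$ for the infimum of $\xi$ and the supremum of $\gamma$.

Like (1), these bounds use outcomes only through their means. Nothing better is available in general. Suppose $Y$ is binary, Assumption 5 holds, and $m_j=\mathrm E[Y^{z=1}\mid A=a_j,L]\ge\tau/p_j$. Drawing $Y^{z=0}$ with mean $m_j-\delta_j$ then reproduces the entire observed law for every admissible family.

### 2.4 Reduction to pairs of covariate values

The geometry in the following lemma is that of Kramkov and Xu [5, Lemmas 2.12 and 3.1]. We prove the form we need.

**Lemma 1.** *For bounded functions $f,g,C$ of $L$, the following are equivalent.*

*(i) $C_w+\mathrm{Cov}_w(f,g)\ge0$ for every criterion $w$.*

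*(ii) Outside a null set, $C\ge0$ and, for all $\ell,\ell'$,*
$$\big(\sqrt{C(\ell)}+\sqrt{C(\ell')}\big)^2\ge-\{f(\ell)-f(\ell')\}\{g(\ell)-g(\ell')\}.$$

*(iii) There is a function $q:\mathbb R\to[-\|f\|,\|f\|]$ such that, outside a null set, $C\ge\{q(t)-f\}(g-t)$ for all $t$.*

*Proof.* Assume (i), and take points $(f,g,C)$ and $(f',g',C')$ in the support of the joint law. Mix the normalized indicators of small balls around them with weights $s$ and $1-s$. Shrinking the balls gives
$$sC+(1-s)C'+s(1-s)(f-f')(g-g')\ge0 .$$
Taking $s=1$ gives $C\ge0$. Dividing by $s(1-s)$ and taking the infimum over $s\in(0,1)$ gives (ii).

Assume (ii), and discard a null set so that also $|f|\le\|f\|$. Define
$$q(t)=\min\Big\{\|f\|,\ \inf_{\ell:\,g(\ell)>t}\Big[f(\ell)+\frac{C(\ell)}{g(\ell)-t}\Big]\Big\}.$$
The inequality in (iii) is immediate where $g\ge t$. If $g'<t<g$, the Cauchy–Schwarz inequality gives
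$$\frac{C}{g-t}+\frac{C'}{t-g'}\ge\frac{(\sqrt C+\sqrt{C'})^2}{g-g'}\ge f'-f.$$
Hence $q(t)\ge f'-C'/(t-g')$, which is the remaining case. Finally, (iii) implies (i) on setting $t=g_w$ and averaging. ∎

**Theorem 1.** *Under Assumptions 1–5, put $\rho_j=p_{j+1}/p_j$ and $C_j=\rho_j(\delta_{j+1}-\delta_j)$. A family $(\delta_j)$ is admissible if and only if, outside a null set, $\sum_jp_j\delta_j=\tau$, $0\le\delta_0\le\dots\le\delta_J$, and*
$$\big(\sqrt{C_j(\ell)}+\sqrt{C_j(\ell')}\big)^2\ge-\{\rho_j(\ell)-\rho_j(\ell')\}\{\delta_j(\ell)-\delta_j(\ell')\}$$
*for all $j<J$ and all $\ell,\ell'$. The admissible families form a convex set, which contains $(0,\dots,0,\tau/p_J)$.*

*Proof.* Either set of conditions makes each $\delta_j$ nonnegative, and hence bounded by $\tau/p_j$. By overlap, $w'=wp_j$ runs over all criteria as $w$ does. Moreover,
$$(\rho_j)_{w'}\{\Delta_w(a_{j+1})-\Delta_w(a_j)\}=(C_j)_{w'}+\mathrm{Cov}_{w'}(\rho_j,\delta_j).$$
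Lemma 1 gives the equivalence. Convexity holds because each $\Delta_w$ is linear in $(\delta_j)$, and the last assertion follows from the definition. ∎

When $L$ has finite support, the sharp bounds on each $\Delta(a_j)$ are therefore second-order cone programs. In general, the attainable values of $\gamma$ form an interval containing zero. In particular, the two outer bounds in (1) cannot be improved.

### 2.5 Stratifications and covers

For bounded $f,g$, define
$$V(f,g)=\sup_S\mathrm{Cov}(f_S,g_S)\ge0,$$
the largest between-stratum covariance. Up to centering, this is the value of the optimal disclosure problem of Rayo and Segal [6]. For $f,g\ge0$, also define
$$\Gamma(w)=\frac{\mathrm E[wf]\,\mathrm E[wg]}{\mathrm Ew},\qquad K(f,g)=\inf_{\text{covers}}\sum_s\Gamma(w_s).$$
Part (c) below is a known duality [5, 7]. We obtain it from a version for covers.

**Lemma 2.** *Let $f,g$ be bounded.*

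*(a) If $f,g\ge0$, then $K(f,g)=\max\{\mathrm Eu:\ u\ge0,\ u_w\le f_wg_w\text{ for all }w\}$.*

*(b) If, in addition, $f/\|f\|+g/\|g\|\ge1$, then $K(f,g)=\mathrm Ef\,\mathrm Eg-V(-f,g)$.*

*(c) If instead $\mathrm Ef=\mathrm Eg=0$, there is a bounded $\phi$ with $\mathrm E\phi=V(f,g)$ and $\phi_w\ge f_wg_w$ for all $w$.*

*Proof.* (a) For feasible $u$ and any cover, $\mathrm Eu\le\sum_s\mathrm E[w_su]\le\sum_s\Gamma(w_s)$.

Conversely, for bounded $m$, let $H(m)$ be the infimum of $\sum_s\Gamma(w_s)$ over finite, possibly empty, families with $\sum_sw_s\ge m$. This functional is sublinear, and $0\le H(m)\le\|f\|\|g\|\mathrm Em^+$. The Hahn–Banach theorem gives a linear $\zeta\le H$ with $\zeta(1)=H(1)$. The bound on $H$ makes $\zeta$ positive and continuous in $L^1$, so $\zeta(m)=\mathrm E[mu]$ for a bounded $u\ge0$. Then $\mathrm E[wu]\le H(w)\le\Gamma(w)$ and $\mathrm Eu=K(f,g)$.

(b) The derivative of $\Gamma$ at $w$ in a direction $e\ge0$ is $\mathrm E[e(fg_w+gf_w-f_wg_w)]$. It is nonnegative, because
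$$fg_w+gf_w\ge f_wg_w(f/\|f\|+g/\|g\|).$$
Dividing every member of a cover by $\sum_sw_s$ therefore cannot increase its cost. The result is a stratification, whose cost is $\mathrm Ef\,\mathrm Eg+\mathrm{Cov}(f_S,g_S)$.

(c) Apply (a) and (b) to $M-f$ and $M+g$ with $M>3\max(\|f\|,\|g\|)$. The maximizer has $\mathrm Eu=M^2-V(f,g)$. Take $\phi=M^2+M(g-f)-u$. ∎

The next facts are also known [5, 7].

**Lemma 3.** *Let $f,g$ be bounded and nonconstant, with standardized versions $f^*,g^*$. Then*
$$V(f,g)\le\tfrac12\{\mathrm{sd}(f)\,\mathrm{sd}(g)+\mathrm{Cov}(f,g)\},$$
*with equality if $\mathrm E[f^*-g^*\mid f^*+g^*]=0$. Also, $V(f,g)=0$ if and only if $f^*=-g^*$.*

*Proof.* Put $u=(f^*+g^*)/2$ and $v=(f^*-g^*)/2$. Then
$$\mathrm{Cov}(f^*_S,g^*_S)=\mathrm{Var}(u_S)-\mathrm{Var}(v_S)\le\mathrm{Var}(u).$$
If $\mathrm E[v\mid u]=0$, fine stratifications on $u$ approach this bound. If $u\neq0$, the two strata $(1\pm\varepsilon u)/2$ have $u_S\ne0$ and $v_S=0$, since $\mathrm E[uv]=0$. ∎

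## 3. Bounding local average treatment effects

### 3.1 Binary engagement

**Theorem 2.** *Under Assumptions 1–5 with $J=1$, put $\mu=\bar p_1$. The attainable effects are exactly those with*
$$0\le\Delta(0)\le\frac{K(p_0,\tau)}{1-\mu},\qquad \Delta(1)=\frac{\Delta_{\rm ITT}-(1-\mu)\Delta(0)}{\mu}.$$
*Moreover, $K(p_0,\tau)=\mathrm E[p_0\tau]-\min\mathrm Er^2$, where the minimum is over functions satisfying, outside a null set,*
$$0\le r\le\sqrt{p_0\tau},\qquad\{r(\ell)+r(\ell')\}^2\ge-\{p_1(\ell)-p_1(\ell')\}\{\tau(\ell)-\tau(\ell')\}. \tag{2}$$
*Finally,*
$$\xi_{\min}\ge\frac{V(p_1,\tau)}{\mu(1-\mu)}, \tag{3}$$
*with equality whenever $p_0/\|p_0\|+\tau/\|\tau\|\ge1$.*

*Proof.* Since $\tau_w$ is a weighted average of $\Delta_w(0)$ and $\Delta_w(1)$, admissibility means $0\le\Delta_w(0)\le\tau_w$ for all $w$. With $u=p_0\delta_0$, this reads $u\ge0$ and $u_w\le(p_0)_w\tau_w$. Lemma 2(a) gives the largest value of $\mathrm Eu=(1-\mu)\Delta(0)$, and scaling $u$ down gives the rest of the interval.

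To obtain (2), apply Lemma 1 to $(p_1,\tau)$ with $C=r^2=p_0\tau-u$. Every stratification is a cover, so
$$K(p_0,\tau)\le(1-\mu)\Delta_{\rm ITT}-V(p_1,\tau).$$
Since $\xi=\{\Delta_{\rm ITT}-\Delta(0)\}/\mu$, this proves (3). Lemma 2(b) gives the equality case. ∎

Equality holds, for example, when neither $p_0$ nor $\tau$ varies by more than a factor of two. If their joint law is also elliptical, Lemma 3 gives the sharp bound in closed form. It is approached by stratifying on the sum of the standardized engagement probability and the standardized ITT effect.

### 3.2 Many engagement levels

With more than two levels, the constraints in Theorem 1 are coupled, since the unknown $\delta_j$ determines how much the next increment must be. Nevertheless, $\xi_{\min}$ is governed by a sum of separate problems involving only identified functions. Put
$$b_j=\pi_{j+1}-\pi_j,\qquad V_j=V(b_j,\tau),\qquad\mathcal V=\sum_{j<J}V_j .$$
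For $J=1$, $\mathcal V$ is the right side of (3). We measure how strongly the covariates predict engagement by
$$\lambda_j=\|b_j\|,\qquad\Lambda=\sum_{j<J}\lambda_j,\qquad\theta=\max_j\|1/\pi_j\|,\qquad\kappa=\theta\Lambda\ge\Lambda .$$
Since $\sum_j\bar p_j\pi_j=1$, we have $|\pi_j-1|\le\Lambda$. Let $\tilde\tau=\tau-\Delta_{\rm ITT}$ and $\sigma=\|\tilde\tau\|$.

**Theorem 3.** *Under Assumptions 1–5, for every $J\ge1$,*
$$\xi_{\min}\ge\max\Big\{1-7\Lambda,\ \frac1{2(1+14\Lambda)^2}\Big\}\,\mathcal V. \tag{4}$$
*If also $\tau\ge(e^{11\kappa}-1)\sigma$ almost surely, then*
$$\xi_{\min}\le e^{8\kappa}\,\mathcal V. \tag{5}$$

Thus $\xi_{\min}=\{1+O(\kappa)\}\mathcal V$ as $\kappa\to0$, provided $\tau$ stays above a fixed positive multiple of $\sigma$. This holds uniformly in $J$ and in the law of $L$. The error is relative, so the statement remains informative however small $\mathcal V$ is.

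*Proof of (4).* Fix an admissible family, and suppose first that $\Lambda<1$. For a stratification $S$, put $R_S=\Delta_S(1)-\Delta_S(0)$. Then $|\Delta_S(a_j)-\tau_S|\le R_S$ and $\Delta(a_j)=\mathrm E[(\pi_j)_S\Delta_S(a_j)]$.

*Step 1: heterogeneity within strata.* We have
$$\begin{aligned}\xi&=\mathrm E[(\pi_J)_S\{\Delta_S(1)-\tau_S\}]+\mathrm E[(\pi_0)_S\{\tau_S-\Delta_S(0)\}]+\mathrm E[(\pi_J-\pi_0)_S\tilde\tau_S]\\&\ge(1-\Lambda)\mathrm ER_S-\Lambda\mathrm E|\tilde\tau_S|.\end{aligned}$$
Form $S'$ by keeping the label $S$ with probability $\chi(S)$ and otherwise assigning a common residual label. The retained strata have unchanged curves, so $\mathrm ER_{S'}\ge\mathrm E[\chi R_S]$. Since $\mathrm E\tilde\tau=0$, we also have $\mathrm E|\tilde\tau_{S'}|\le2\mathrm E[\chi|\tilde\tau_S|]$.

Write $b=b_j$, take $\chi=|b_S|/\lambda_j$, and apply the preceding display to $S'$. This gives
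$$(1-\Lambda)\mathrm E[|b_S|R_S]\le\lambda_j\xi+2\Lambda\mathrm E|b_S\tilde\tau_S|, \tag{6}$$
which also holds trivially if $\lambda_j=0$.

*Step 2: limited cancellation.* Keep the strata on which $b_S$ and $\tilde\tau_S$ are both positive, and merge all others. Both variables have mean zero, so both of their means in the merged stratum are nonpositive. That stratum therefore contributes nonnegatively to the covariance, and the kept strata contribute at most $V_j$. The same reasoning applies where both variables are negative. Hence $\mathrm E(b_S\tilde\tau_S)^+\le2V_j$, and
$$\mathrm E|b_S\tilde\tau_S|\le4V_j-\mathrm E[b_S\tilde\tau_S]. \tag{7}$$

*Step 3: summing increments.* Monotonicity within strata gives
$$\Delta(a_{j+1})-\Delta(a_j)\ge\mathrm E[b_S\Delta_S(a_j)]\ge\mathrm E[b_S\tilde\tau_S]-\mathrm E[|b_S|R_S].$$
Insert (6) and (7), and let $\mathrm E[b_S\tilde\tau_S]$ approach $V_j$. We obtain
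$$(1-\Lambda)\{\Delta(a_{j+1})-\Delta(a_j)\}\ge(1-7\Lambda)V_j-\lambda_j\xi .$$
Summing over $j$ yields $\xi\ge(1-7\Lambda)\mathcal V$. This is trivially true for $\Lambda\ge1$ as well.

*Step 4: diluting the covariates.* Let $L'$ equal $L$ with probability $\varepsilon$, and be an independent draw from the same law otherwise. A criterion $w'(L')$ gives the same curve as the criterion $\mathrm E[w'(L')\mid L]$, so Assumption 4 holds for $L'$. Furthermore,
$$\mathrm E[f(L)\mid L']=\varepsilon f(L')+(1-\varepsilon)\mathrm Ef.$$
Passing to $L'$ thus preserves the other assumptions, leaves $\xi$ unchanged, and replaces $(\Lambda,\mathcal V)$ by $(\varepsilon\Lambda,\varepsilon^2\mathcal V)$. Step 3 gives $\xi\ge\varepsilon^2(1-7\varepsilon\Lambda)\mathcal V$. Take $\varepsilon=1/(1+14\Lambda)$. ∎

*Proof of (5).* We construct an admissible family.

*Step 1: subdividing the levels.* Between $\pi_j$ and $\pi_{j+1}$, insert equally spaced convex combinations as artificial levels with $\bar p=0$. The formula for $\Delta_w$ still makes sense at these levels, and we delete them at the end. Since $V$ is positively homogeneous in its first argument, $\Lambda$, $\theta$, and $\mathcal V$ are unchanged. We may therefore assume $\eta_j:=\theta\lambda_j\le1/12$. Note that $\sum_j\eta_j=\kappa$. From $|\pi_j-1|\le\Lambda$ we get
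$$\theta\le1+\kappa,\qquad\pi_j\le1+\kappa,\qquad1\le\theta\pi_j\le1+2\kappa .$$

*Step 2: the separate problems.* Apply Lemma 2(c) to $(b_j,\tilde\tau)$, and then Lemma 1 with $C=\phi-b_j\tilde\tau$. This gives $q_j$ with $|q_j|\le\lambda_j$ such that
$$\phi_j:=\sup_t\{tb_j+q_j(t)\tilde\tau-q_j(t)t\}\quad\text{satisfies}\quad\mathrm E\phi_j\le V_j .$$
The expression in braces equals $b_j\tilde\tau+\{q_j(t)-b_j\}(\tilde\tau-t)$. For $|t|>\sigma$ we may set $q_j(t)=\lambda_j\,\mathrm{sgn}(t)$, since the last product is then nonpositive and $C\ge0$. With this choice, $\phi_j\le3\lambda_j\sigma$. Taking expectations at a fixed $t$ also gives
$$-q_j(t)t\le V_j\le\lambda_j\sigma. \tag{8}$$

Put $\alpha_j=q_j(0)$, and for $y\in\mathbb R$ define
$$F_j(y)=\sup_t\big[tb_j+\{q_j(t)-\alpha_j\}(\tilde\tau+y)-\theta\pi_jq_j(t)t\big].$$
Taking $t=0$ for the lower bound and using (8) for the upper bound gives
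$$0\le F_j(y)\le W_j+2\lambda_j|y|,\qquad W_j:=\phi_j-\alpha_j\tilde\tau+(\theta\pi_j-1)V_j .$$
Here $\mathrm EW_j\le\theta V_j$ and $0\le W_j\le(4+2\kappa)\lambda_j\sigma$. The function $F_j$ is $2\lambda_j$-Lipschitz in $y$. Both $\phi_j$ and $F_j$ are measurable, being suprema of affine functions of $(b_j,\tilde\tau,\pi_j,y)$.

*Step 3: joining the solutions.* Define constants $c_j$ and functions $y_j(\ell)$ by
$$c_{j+1}=(1+\theta\alpha_j)c_j,\qquad y_{j+1}=y_j+\frac{\theta F_j(y_j)}{1+\theta\alpha_j}.$$
Choose $c_0$ so that $\sum_j\bar p_jc_j=1$. Since $|\log(1+\theta\alpha_j)|\le2\eta_j$, every $c_j$ lies in $[e^{-2\kappa},e^{2\kappa}]$.

The map $y_j\mapsto y_{j+1}$ is the identity plus a function with Lipschitz constant at most $2\eta_j/(1-\eta_j)<1$. It is therefore an increasing homeomorphism of $\mathbb R$. Hence there is a unique $y_0(\ell)$ with $\sum_j\bar p_jc_jy_j=0$, and it is measurable. The $y_j$ are nondecreasing in $j$, so $y_0\le0\le y_J$. Set
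$$v_j=c_j(\tilde\tau+y_j),\qquad\delta_j=\Delta_{\rm ITT}+v_j/\pi_j .$$
The two normalizations give $\sum_jp_j\delta_j=\tau$.

The recursions give $v_{j+1}=v_j+\theta c_j\{\alpha_j(\tilde\tau+y_j)+F_j(y_j)\}$. For every $t$, with $T=\theta c_jt$, it follows that
$$v_{j+1}-T\pi_{j+1}\ge\{1+\theta q_j(t)\}(v_j-T\pi_j).$$
Given a criterion $w$, choose $t$ so that $T=(v_j)_w/(\pi_j)_w$, and average under $w$. The right side vanishes, so $\Delta_w(a_{j+1})\ge\Delta_w(a_j)$.

*Step 4: size and sign.* Fix $\ell$. The intervals $[y_j,y_{j+1}]$, of lengths $d_j$, tile an interval containing zero. List them starting with one that contains zero, adding an adjacent interval each time. If $B$ is the total length listed before the $j$th interval, then $|y_j|\le B+d_j$. Therefore
$$(1-\eta_j)d_j\le\theta W_j+2\eta_j(B+d_j),$$
and so
$$B+d_j\le\frac{B+\theta W_j}{1-3\eta_j}\le e^{4\eta_j}(B+\theta W_j).$$
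Induction gives $y_J-y_0\le e^{4\kappa}\theta\sum_jW_j$. Consequently,
$$\xi=c_J\mathrm Ey_J-c_0\mathrm Ey_0\le e^{6\kappa}\theta^2\mathcal V\le e^{8\kappa}\mathcal V .$$
Finally, $\delta_0-\tau=(c_0/\pi_0-1)\tilde\tau+c_0y_0/\pi_0$, and $c_0/\pi_0\in[e^{-3\kappa},e^{3\kappa}]$. Thus
$$|\delta_0-\tau|\le\{e^{3\kappa}-1+e^{7\kappa}(4\kappa+2\kappa^2)\}\sigma\le(e^{11\kappa}-1)\sigma .$$
The hypothesis gives $\delta_0\ge0$, so the family is admissible. ∎

**Corollary 1.** *Under Assumptions 1–5,*
$$\Delta(0)\le\Delta_{\rm ITT}-\bar p_J\xi_{\min},\qquad\Delta(1)\ge\Delta_{\rm ITT}+\bar p_0\xi_{\min},$$
$$1-\frac{\xi_{\min}}{\Delta_{\rm ITT}}\le\gamma_{\max}\le\frac{\Delta_{\rm ITT}}{\Delta_{\rm ITT}+\xi_{\min}}.$$
*If $\tau$ is nonconstant, then $\xi_{\min}>0$ unless $\pi_j=1+\beta_j\tilde\tau$ for constants $\beta_0\ge\dots\ge\beta_J$.*

*Proof.* The first line follows from monotonicity and $\sum_j\bar p_j\Delta(a_j)=\Delta_{\rm ITT}$. The second follows from $\gamma=1-\xi/\Delta(1)$ and $\Delta_{\rm ITT}\le\Delta(1)\le\Delta_{\rm ITT}+\xi$. If $\xi_{\min}=0$, then (4) and Lemma 3 make every $b_j$ a nonpositive multiple of $\tilde\tau$. Together with $\sum_j\bar p_j\pi_j=1$, this gives the stated form. ∎

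The lower bound (4) also applies to continuous engagement after grouping it into consecutive intervals that satisfy overlap. Grouping preserves Assumption 4 and cannot increase $\xi$.

### 3.3 Effects that change sign

If some subgroups are harmed, the requirement that each curve have a single sign becomes very restrictive.

**Theorem 4.** *Under Assumptions 1–4, suppose $\tau$ takes both signs with positive probability. Put $M_j=\|\pi_{j+1}/\pi_j\|$. The admissible families are exactly $\delta_j=c_j\tau/\pi_j$, for constants satisfying*
$$c_0\ge0,\qquad c_{j+1}\ge M_jc_j,\qquad\sum_j\bar p_jc_j=1 .$$
*In particular, if $\Delta_{\rm ITT}\ne0$, the sharp range of $\gamma$ is $[0,\prod_jM_j^{-1}]$.*

*Proof.* Choose a criterion $w_0\ge1$ with $\mathrm E[w_0\tau]=0$. For any bounded $e$ with $\mathrm E[e\tau]=0$, the criteria $w_0$ and $w_0+\varepsilon e$, with $\varepsilon$ small, have zero ITT effect. A curve of one sign with average zero vanishes, so $\mathrm E[e\pi_j\delta_j]=0$. This linear functional of $e$ is therefore a multiple of $\mathrm E[e\tau]$, which gives $\pi_j\delta_j=c_j\tau$. The identity $\sum_jp_j\delta_j=\tau$ gives the normalization.

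Now $\Delta_w(a_j)=c_j\tau_w/(\pi_j)_w$. Assumption 4 holds exactly when $c_j\ge0$ and $c_{j+1}(\pi_j)_w\ge c_j(\pi_{j+1})_w$ for all $w$ with $\tau_w\ne0$. Such criteria are dense, so the last condition is equivalent to $c_{j+1}\pi_j\ge c_j\pi_{j+1}$ almost surely. The range of $\gamma=c_0/c_J$ follows. ∎

## 4. Estimation and inference

A valid bound does not require finding the best stratification. Suppose that, in the whole population, $\Delta(a)=\Delta(1)\{\gamma+(1-\gamma)h(a)\}$ for a specified nondecreasing $h$ with $h(0)=0$ and $h(1)=1$. This is the working model of [3], and it is automatic for binary engagement. Under Assumptions 1–5, $h(A)$ and $D$ have nonnegative covariance within every stratum. The law of total covariance therefore gives
$$\xi=\frac{\mathrm{Cov}\{h(A),D\}}{\mathrm{Var}\{h(A)\}}\ge\frac{\mathrm{Cov}\{\mathrm E[h(A)\mid S],\tau_S\}}{\mathrm{Var}\{h(A)\}}. \tag{9}$$

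Let $S$ be prespecified or chosen on an independent sample, and let $\mathrm EY^2<\infty$. The plug-in estimator of the right side of (9) is a smooth function of finitely many sample means. If its limiting variance is positive, the delta method gives an asymptotically valid lower confidence limit for $\xi$. A poor choice of $S$ affects only the strength of the bound.

Few strata are needed. Let $V^{(k)}$ be the version of $V$ restricted to at most $k$ strata.

**Proposition 1.** *If $f$ and $g$ take values in intervals of lengths $d_f,d_g>0$, then*
$$V(f,g)-V^{(k)}(f,g)\le\frac{d_fd_g}{4k^2}.$$
*The order $k^{-2}$ cannot be improved.*

*Proof.* As observed in [6], merging two strata whose means are ordered oppositely increases the covariance. After finitely many merges, we may assume that $f_S$ and $g_S$ are comonotone. Group the strata by $k$ equal intervals of $f_S/d_f+g_S/d_g$. Within a group, the two normalized ranges sum to at most $2/k$. A covariance is at most one quarter of the product of the ranges, so the loss is at most $d_fd_g/(4k^2)$.

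Conversely, let $f=g$ be uniform on $[0,1]$. The loss is then $\mathrm E(f-f_S)^2$, which is at least the optimal $k$-point quantization error $1/(12k^2)$. ∎

## 5. Illustrative examples

### 5.1 Two independent covariates

Let $L_1,L_2$ be independent uniform signs, let engagement be binary, and put
$$p_1=(1+sL_1)/2,\qquad\tau=1+sL_2,\qquad0\le s<1 .$$
One covariate predicts engagement and the other modifies the effect. The choice $\delta_0=\delta_1=\tau$ gives a flat curve in the whole population, in each of the four cells, and at each level of either covariate. Imposing the γ-principle in all these groups thus leaves $\gamma\in[0,1]$.

In (2), only the cells $(+,-)$ and $(-,+)$ are ordered oppositely. The program minimizes $(r^2+r'^2)/4$ subject to
$$r+r'\ge\sqrt2\,s,\qquad 0\le r\le(1-s)/\sqrt2,\qquad 0\le r'\le(1+s)/\sqrt2 .$$
Its solution is $r=\min(s,1-s)/\sqrt2$ and $r'=\sqrt2\,s-r$. Hence
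$$\xi_{\min}=\begin{cases}s^2,&s\le1/2,\\5s^2-4s+1,&s>1/2,\end{cases}\qquad\gamma_{\max}=\frac{2-\xi_{\min}}{2+\xi_{\min}}.$$
By Lemma 3, the best stratification uses the three values of $L_1+L_2$ and gives $\xi\ge s^2$.

Table 1: Upper bounds on $\gamma$. The lower bound is zero throughout.

| $s$ | Bounds (1) | Four cells | Best stratification | Sharp bound |
|---|---|---|---|---|
| 0.25 | 1 | 1 | 0.939 | 0.939 |
| 0.50 | 1 | 1 | 0.778 | 0.778 |
| 0.75 | 1 | 1 | 0.561 | 0.422 |
| 0.90 | 1 | 1 | 0.423 | 0.159 |
| $s\to1$ | 1 | 1 | 0.333 | 0 |

For $s>1/2$, overlapping subgroups are strictly more informative than any stratification. As $s\to1$, the sharp interval for $\Delta(1)$ shrinks to the Wald value.

### 5.2 Information lost by dichotomizing

Let $L$ be a uniform sign, take $J=3$, and put
$$p_j=\{1+(-1)^j\varepsilon L\}/4,\qquad\tau=1+\beta L,\qquad0<\varepsilon,\beta\le1/3 .$$
At every cut point, the probability of high engagement is nonincreasing in $L$, so the right side of (3) is zero. The equality condition in Theorem 2 also holds. Every dichotomized analysis therefore allows $\gamma=1$.

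With all four levels, $b_1=2\varepsilon L$ and $b_0=b_2=-2\varepsilon L$, so $\mathcal V=2\varepsilon\beta$. Theorem 3 excludes $\gamma=1$ and gives $\xi_{\min}=2\varepsilon\beta\{1+O(\varepsilon)\}$ as $\varepsilon\to0$.

## 6. Discussion

We have described what follows if the γ-principle does not depend on who is enrolled. When covariate-specific effects are nonnegative, the exclusion restriction always remains admissible, whereas a flat curve remains admissible only in exceptional cases. The price is that Assumption 4 is stronger than the assumption made in [3], and it becomes stronger as covariates are added. The covariates should therefore be limited to those over which the principle is credible. For many levels and strongly predictive covariates, Theorem 1 remains exact but the constants in Theorem 3 are far apart. We have not determined optimal rates for estimating the sharp bounds.

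Covariates have long been used to narrow bounds on principal effects, by computing bounds within cells and averaging [8–10]. Recent sharp sensitivity bounds also take this form [11]. In such constructions, finer strata typically do at least as well as coarser ones (see [12] for a recent instance). Here the information comes from comparisons across cells, and the finest stratification can give no improvement at all. The γ-principle resembles monotone treatment selection [13], whose conditional and unconditional versions Lafférs [14] showed to have different consequences. We are not aware of earlier bounds that impose such a restriction in every subpopulation.

The quantity $V$ was studied in economics by Rayo and Segal [6] and Dworczak and Kolotilin [7]. Kramkov and Xu [5] treated it as a transport problem, building on Rochet and Vila [15]. Lemmas 1, 2(c), and 3 belong to that literature, and Lemma 2(a) adapts its duality to covers. Our contributions are the causal characterizations in Theorems 1, 2, and 4, and the two-sided estimate for coupled engagement levels in Theorem 3.

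## References

1. Frangakis CE, Rubin DB. Principal stratification in causal inference. *Biometrics* 58, 2002.
2. Angrist JD, Imbens GW, Rubin DB. Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* 91, 1996.
3. Spieker AJ, Greevy RA, Nelson LA, Mayberry LS. Bounding the local average treatment effect in an instrumental variable analysis of engagement with a mobile intervention. arXiv:2008.06473, 2020.
4. Simpson EH. The interpretation of interaction in contingency tables. *Journal of the Royal Statistical Society, Series B* 13, 1951.
5. Kramkov D, Xu Y. An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309, 2019.
6. Rayo L, Segal I. Optimal information disclosure. *Journal of Political Economy* 118, 2010.
7. Dworczak P, Kolotilin A. The persuasion duality. arXiv:1910.11392, 2019.
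8. Grilli L, Mealli F. Nonparametric bounds on the causal effect of university studies on job opportunities using principal stratification. *Journal of Educational and Behavioral Statistics* 33, 2008.
9. Long DM, Hudgens MG. Sharpening bounds on principal effects with covariates. *Biometrics* 69, 2013.
10. Miratrix L, Furey J, Feller A, Grindal T, Page LC. Bounding, an accessible method for estimating principal causal effects, examined and explained. arXiv:1701.03139, 2017.
11. Chen X, Harhay MO, Li F. Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669, 2026.
12. Deja M. Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data. arXiv:2611.37116, 2026.
13. Manski CF, Pepper JV. Monotone instrumental variables: With an application to the returns to schooling. *Econometrica* 68, 2000.
14. Lafférs L. A note on bounding average treatment effects. *Economics Letters* 120, 2013.
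15. Rochet JC, Vila JL. Insider trading without normality. *Review of Economic Studies* 61, 1994.
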